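# LARGE DEVIATIONS FOR THE SELF-NORMALIZER OF THE PLANAR TRAVELING SALESMAN MARTINGALE

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: Primary: 60F10, 60G42, 60D05; Secondary: 60F05, 90C27

Keywords: self-normalization, quadratic variation, large deviations, martingales, stochastic Traveling Salesman Problem

**Abstract**

Let $T_n$ be the length of the shortest tour through $n$ independent uniform points in the unit square, and let $d_i$ be the martingale differences obtained by revealing the points one at a time. De la Peña and Pang self-normalize $T_n$ by means of $B_n^2=\sum_i(d_i^2+E[d_i^2|\mathscr F_{i-1}])$. We show that $B_n^2\to2\sigma^2$ almost surely, where $\sigma^2=\lim Var(T_n)$, and that for each $\varepsilon>0$,

$$P\left(B_n^2\ge 2\sigma^2+y\right)=\left(1-\frac{4y}{\beta^2\log n}\right)^{(1+o(1))n}$$

uniformly for $\varepsilon\le y\le(1-\varepsilon)\frac{\beta^2}{4}\log n$, where $\beta$ is the Beardwood–Halton–Hammersley constant. The two halves of $B_n^2$ have the same limit, but their upper deviations have different speeds, $n/\sqrt{\log n}$ and $n/\log n$, and we find both rate functions. As an application, the self-normalized tour length has the Gaussian tail exponent for $1\ll x\ll\sqrt n$.

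## 1 Introduction

A self-normalized inequality compares a random variable with a random measure of its own size, so its content depends on how that measure behaves. For sums of independent variables the normalizer is a sum of independent squares, and classical theory describes it. For a square integrable martingale with differences $d_1,\dots,d_n$, the usual normalizers are the total and predictable quadratic variations

$$U_n=\sum_{i=1}^n d_i^2,\qquad V_n=\sum_{i=1}^nE[d_i^2|\mathscr F_{i-1}].$$

Bercu and Touati (2008) show that $\sum_i d_i$ and $B_n=(U_n+V_n)^{1/2}$ satisfy the canonical assumption of de la Peña, Klass and Lai (2004). This yields exponential inequalities without any information about the law of $B_n$.

De la Peña and Pang (2009) apply this idea to the stochastic Traveling Salesman Problem (TSP). Let $X_1,X_2,\dots$ be i.i.d. uniform on the unit square, let $T_n$ be the length of the shortest closed tour through $X_1,\dots,X_n$, and from now on take

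$$\mathscr F_i=\sigma\{X_1,\dots,X_i\},\qquad d_i=E[T_n|\mathscr F_i]-E[T_n|\mathscr F_{i-1}].$$

The planar case of their Theorem 5.1 reads

$$P\left(\frac{|T_n-E[T_n]|}{\sqrt{\frac32\left(Var(T_n)+B_n^2\right)}}\ge t\right)\le\left(\frac23\right)^{2/3}t^{-2/3}e^{-t^2/2},\qquad t>0.\tag{1.1}$$

To make (1.1) explicit they use the bound $B_n^2\le C\log n$. However, $E[B_n^2]=2Var(T_n)$ is bounded (Steele, 1981). We ask what happens between these two orders. Does $B_n^2$ converge? Can it be as large as $\log n$? How likely is it to be large, and which configurations make it so?

The numerator in (1.1) is well understood. Beardwood, Halton and Hammersley (1959) prove that $T_n/\sqrt n$ and its mean converge to a constant $\beta>0$; Dong and Cao (2026) obtain $0.6421\le\beta\le0.8810$. Rhee and Talagrand (1987) introduce the martingale method for this problem, and in Rhee and Talagrand (1989) they prove a sub-Gaussian bound free of $\log n$. Rhee (1991) shows that the fluctuations do not vanish; see also Chatterjee (2019). Recently Su (2026) has proved that $Var(T_n)$ converges and that $T_n$ obeys the central limit theorem (CLT). For the denominator, these results give convergence of the mean. We know of no earlier law of large numbers or sharp tail estimate for $U_n$ or $V_n$.

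Here we prove that $U_n$ and $V_n$ converge almost surely (Theorem 2.1). We then find the logarithmic asymptotics of the upper tails of $U_n$, $V_n$ and $B_n^2$, from excesses of order one up to any fixed fraction of the largest possible value (Theorem 2.2). Over this whole range the cause of a deviation is a region containing no sample points. A vacant region of area $a$ adds about $\frac{\beta^2}{4}a^2\log n$ to $U_n$ and $\frac{\beta^2}{4}a(1-a)\log n$ to $V_n$. The particular combination used in (1.1) is therefore linear in the vacant area.

The main tool is an estimate showing that the expected cost of inserting a point is, in mean square, a local function of the points already revealed. It holds for *every* configuration of those points, which is what allows its use on very rare events. Its proof combines the cutting argument of Karp (1977), on which Su (2026) also relies, with the idea of Aizenman and Wehr (1990) that in the plane a boundary effect bounded by the perimeter cannot contain Gaussian bulk fluctuations. Dario, Harel and Peled (2021) give quantitative forms of that idea for spin systems.

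The main theorems are stated in §2. We study the martingale differences in §3 and prove the theorems in §4. In §5 we find the exact exponent of the probability in (1.1) for $1\ll t\ll\sqrt n$.

## 2 Large Deviations of the Normalizer

We begin with the law of large numbers and the lower tail. Write $\sigma^2=\lim Var(T_n)$. The existence of this limit, due to Su (2026), is also obtained in Lemma 4.1 below. It is positive by Rhee (1991), or by Theorem 2.3 in Chatterjee (2019).

**Theorem 2.1.** *Almost surely, $U_n\to\sigma^2$ and $V_n\to\sigma^2$. For each $y>0$ there is $c>0$ such that, for all large $n$,*

$$P\left(\min\{U_n,V_n\}\le\sigma^2-y\right)\le e^{-cn}.\tag{2.1}$$

For the upper tails, put

$$\Lambda_n=\frac{\beta^2}{4}\log n .$$

Let $\mathscr G_k$ be the partition of $Q=[0,1)^2$ into $k^2$ congruent half-open squares, called cells. Let $k_n$ be the largest power of two not exceeding $\sqrt n/\log n$. The *vacant area* $A_n$ is the total area of the cells of $\mathscr G_{k_n}$ that contain none of $X_1,\dots,X_n$.

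**Theorem 2.2.** *Let $(S_n,s,\psi,\bar a)$ be any row of the following table.*

| $S_n$ | $s$ | $\psi(a)$ | $\bar a$ |
|---|---|---|---|
| $B_n^2$ | $2\sigma^2$ | $a$ | $1$ |
| $V_n$ | $\sigma^2$ | $a(1-a)$ | $1/2$ |
| $U_n$ | $\sigma^2$ | $a^2$ | $1$ |

*Suppose $a_n>0$, $\limsup a_n<\bar a$ and $\liminf\psi(a_n)\Lambda_n>0$. Then*

$$\log P\left(S_n\ge s+\psi(a_n)\Lambda_n\right)\sim n\log(1-a_n),\tag{2.2}$$

*and, conditionally on the event in (2.2), $A_n/a_n\to1$ in probability. Moreover, the essential supremum of $S_n$ satisfies*

$$\|S_n\|_\infty\sim\psi(\bar a)\Lambda_n.\tag{2.3}$$

**Remark 2.1.** *For fixed $y>0$, (2.2) gives*

$$\frac{\log n}{n}\log P(V_n\ge\sigma^2+y)\to-\frac{4y}{\beta^2},\qquad \frac{\sqrt{\log n}}{n}\log P(U_n\ge\sigma^2+y)\to-\frac{2\sqrt y}{\beta}.$$

*Thus $V_n$, although built from conditional averages, is far more likely than $U_n$ to exceed their common limit by a fixed amount. Both speeds are slower than that of the lower tail in (2.1).*

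**Remark 2.2.** *By (2.3), the bound $B_n^2\le C\log n$ used in Remarks 5.1 and 5.2 of de la Peña and Pang (2009) has the correct order, and its best constant is asymptotically $\beta^2/4$. The corresponding constant for $V_n$ is $\beta^2/16$.*

**Remark 2.3.** *The logarithm is special to the plane. In $[0,1]^d$ with $d\ge3$, the bound $|d_i|\le C_d(n-i+1)^{-1/d}$ (Steele, 1997, §2.1) gives $B_n^2=O(n^{1-2/d})$. This is the order of $Var(T_n)$ by Theorem 2.3 in Chatterjee (2019), so $B_n^2$ never exceeds a constant multiple of its mean. Our proof of Theorem 2.1 does not extend to those dimensions.*

## 3 Estimates for the Martingale Differences

Below, $C$ denotes an absolute constant that may change from line to line. The constants $c>0$ and those implicit in $O(\cdot)$ may depend on parameters held fixed, but never on the sample size or on a configuration. Squares are half-open and parallel to the axes, and $|R|$ is the area of $R$.

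For a finite set $\omega\subset\mathbb R^2$, let $T(\omega)$ be the length of its shortest closed tour, with $T(\omega)=0$ if $\omega$ has at most one point. For a function $F$ of finite sets, write $D_xF(\omega)=F(\omega\cup\{x\})-F(\omega)$. Then $D_xT(\emptyset)=0$, and the triangle inequality gives

$$0\le D_xT(\omega)\le2\,\mathrm{dist}(x,\omega).\tag{3.1}$$

A disc of radius $t$ centered in the closure of a square covers an area at least $t^2/8$ of that square, provided $t$ is at most its diameter. So if $\mathcal Y_m$ is a set of $m\geq1$ independent uniform points of $Q$,

$$P(\mathrm{dist}(x,\mathcal Y_m)>t)\le e^{-mt^2/8},\qquad x\in Q.\tag{3.2}$$

For $x\in Q$ and $\omega\subset Q$, define the expected insertion cost

$$g_m(x;\omega)=E[D_xT(\omega\cup\mathcal Y_m)].$$

By (3.1) and (3.2) we have bounds of the kind used by Rhee and Talagrand:

$$0\le g_m(x;\omega)\le\min\left\{C(m+1)^{-1/2},\,2\,\mathrm{dist}(x,\omega)\right\}.\tag{3.3}$$

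It is convenient to index the martingale by the number $m$ of points still hidden. Put $\mathcal X_i=\{X_1,\dots,X_i\}$ and $G_m=g_m(\cdot\,;\mathcal X_{n-m-1})$. For a function $f$ on $Q$, put $\mathrm{var}(f)=\int_Qf^2-(\int_Qf)^2$. By independence,

$$d_{n-m}=G_m(X_{n-m})-\int_QG_m,\qquad E[d_{n-m}^2|\mathscr F_{n-m-1}]=\mathrm{var}(G_m).\tag{3.4}$$

We will show that $g_m$ is nearly local. The first lemma is a form of Karp's cutting argument.

**Lemma 3.1.** *If $b$ is a square with side $r$ and $z$ is one of its corners, then for every finite set $\omega$,*

$$\left|T(\omega\cup\{z\})-T(\omega\cap b)-T((\omega\setminus b)\cup\{z\})\right|\le16r .$$

*Proof.* Insert $z$ into the tour of $\omega\cap b$, at cost at most $2\sqrt2r$, and join the result at $z$ to the tour of $(\omega\setminus b)\cup\{z\}$. This proves one inequality.

For the other, cut an optimal tour of $\omega\cup\{z\}$ into finitely many arcs with endpoints on $\partial b$, each lying either in the closure of $b$ or outside its interior. To each of the two families of arcs add a copy of $\partial b$. Each resulting graph is connected, and its vertices of odd degree lie on $\partial b$. Pair these vertices consecutively and double the boundary between paired vertices. We obtain two Eulerian graphs, one covering $\omega\cap b$ and the other covering $(\omega\setminus b)\cup\{z\}$. The length added to each is at most $8r$. $\square$

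The next lemma is the Aizenman–Wehr step.

**Lemma 3.2.** *For all $C_0,\varepsilon>0$, the following holds when $\ell$ is large enough. Let $\Pi$ be a Poisson process of unit intensity on a square $R$ of side $\ell$, and let $F=F(\Pi)$ be square integrable. Suppose that for every dyadic subsquare $b$ of $R$ with side $r\ge1$,*

$$F_b:=E[F\,|\,\Pi\cap b]-E[F]\quad\text{satisfies}\quad|F_b|\le C_0r\quad\text{a.s.}$$

*Then $\int_R(E[D_xF])^2dx\le\varepsilon|R|$.*

*Proof.* Let $\mathscr D_j$, $0\le j\le J$, consist of the dyadic subsquares of side $r_j=2^jr_0$, where $1\le r_0<2$ and $r_J=\ell$. Set

$$v_j=\frac1{|R|}\sum_{b\in\mathscr D_j}E[F_b^2]\le C_0^2 .$$

For bounded $f$ supported on $b$, the Mecke formula (Last and Penrose, 2017) gives

$$\int f(x)E[D_xF]\,dx=E\Big[F_b\Big(\sum_{x\in\Pi}f(x)-\int f\Big)\Big]\le\|F_b\|_2\|f\|_2 .$$

Hence $\int_R(E[D_xF])^2dx\le v_0|R|$. It suffices to show that $v_0\ge\varepsilon$ forces $J$ to be bounded in terms of $C_0$ and $\varepsilon$.

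For $b\in\mathscr D_{j+p}$, let $\Sigma_b$ be the sum of $F_{b'}$ over the squares $b'\in\mathscr D_j$ contained in $b$. Its terms are independent and centered, and $E[F_bF_{b'}]=E[F_{b'}^2]$. Therefore

$$v_{j+p}-v_j=\frac1{|R|}\sum_{b\in\mathscr D_{j+p}}E[(F_b-\Sigma_b)^2].\tag{3.5}$$

In particular $v_j\ge v_0\ge\varepsilon$. The numbers $E[\Sigma_b^2]/|b|$ are at most $C_0^2$ and have average $v_j$. So a fraction at least $\varepsilon/(2C_0^2)$ of them are at least $\varepsilon/2$.

For such $b$, the variable $\Sigma_b/r_{j+p}$ has variance at least $\varepsilon/2$, and its independent terms are bounded by $C_02^{-p}$. By the Berry–Esseen theorem there are $p$ and $\gamma>0$, depending only on $C_0$ and $\varepsilon$, such that

$$P\left(\Sigma_b\ge(C_0+1)r_{j+p}\right)\ge\gamma .$$

Since $F_b\le C_0r_{j+p}$, we get $E[(F_b-\Sigma_b)^2]\ge\gamma|b|$. By (3.5), $v_{j+p}-v_j\ge\gamma\varepsilon/(2C_0^2)$ whenever $j+p\le J$. As $v_J\le C_0^2$, this bounds $J$. $\square$

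**Lemma 3.3.** *There is a positive nonincreasing function $\eta$, with $\eta(\ell)\to0$ as $\ell\to\infty$, having the following property. Let $\Pi$ be a Poisson process of unit intensity on a square $R$ of side $\ell\ge1$, and let $\omega\subset R$ be any finite set. Let $\xi$ be a random finite set, disjoint from $R$ and independent of $\Pi$, such that*

$$P\left(\xi\ne\emptyset,\ \mathrm{dist}(\xi,R)>t\right)\le e^{-t^2/36},\qquad t>0.\tag{3.6}$$

*Then*

$$\frac1{|R|}\int_R\Big(E[D_xT(\xi\cup\omega\cup\Pi)]-E[D_xT(\omega\cup\Pi)]\Big)^2dx\le\eta(\ell).$$

*Proof.* By Jensen's inequality we may bound the left side for fixed $\xi$ and then average. It vanishes if $\xi=\emptyset$. Otherwise put $w=\mathrm{dist}(\xi,R)$. If $w>\ell$, it is at most $25w^2$ by (3.1). By (3.6), the contribution of this case tends to zero as $\ell\to\infty$.

Suppose $w\le\ell$. We check that

$$F(\Pi)=T(\xi\cup\omega\cup\Pi)-T(\omega\cup\Pi)$$

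satisfies the hypothesis of Lemma 3.2 with an absolute constant. Let $b\subset R$ have side $r\ge1$ and a corner $z$, and put $\tau=\min\{\mathrm{dist}(z,\Pi\setminus b),3\ell\}$. Then $P(\tau>t)\le\exp(r^2-t^2/72)$, so $E[\tau]\le Cr$.

Adding $z$ to either configuration changes its tour length by at most $2\tau$. Apply Lemma 3.1 to both configurations. They agree inside $b$, so the two inner tours cancel. Thus $|F-F'|\le32r+4\tau$, where $F'$ depends only on $\Pi\setminus b$. Both $F'$ and $\tau$ are independent of $\Pi\cap b$, whence $|F_b|\le Cr$. $\square$

We will verify (3.6) as follows. Suppose $R$ lies in a square $R'$ of side $L\ge3\ell$. For $t\le\sqrt2L$, the part of $R'\setminus R$ within distance $t$ of $R$ contains a square of area $t^2/18$ attached to a corner of $R$. So (3.6) holds if $\xi$ is a Poisson process of unit intensity on $R'\setminus R$. It also holds if $\xi$ contains at least $L^2/2$ independent uniform points of $R'\setminus R$.

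The next lemma identifies the insertion cost in a square with no revealed points.

**Lemma 3.4.** *Let $H_\ell(x)=E[D_xT(\Pi)]$, where $\Pi$ is a Poisson process of unit intensity on $[0,\ell)^2$. Then*

$$\frac1{\ell^2}\int_{[0,\ell)^2}\left(H_\ell(x)-\frac\beta2\right)^2dx\to0\qquad\text{as }\ell\to\infty .$$

*Proof.* We have $0\le H_\ell\le C$ on $[0,\ell)^2$. Let $u_\ell$ be its average there. If $L\ge3\ell$ and $R_z=z+[0,\ell)^2\subset[0,L)^2$, Lemma 3.3 with $\omega=\emptyset$ gives

$$\frac1{\ell^2}\int_{R_z}\left(H_L(x)-H_\ell(x-z)\right)^2dx\le\eta(\ell).$$

For $x\in[\ell,L-\ell)^2$, the average of $H_\ell(x-z)$ over those $z$ with $x\in R_z$ equals $u_\ell$. Integrating over $z$ and using Jensen's inequality, we obtain

$$\frac1{L^2}\int_{[0,L)^2}(H_L-u_\ell)^2\le\eta(\ell)+C\ell/L .$$

Letting $L\to\infty$ shows that $|u_\ell-u_{\ell'}|\le\eta(\ell)^{1/2}+\eta(\ell')^{1/2}$. So $u_\ell$ has a limit $u$, and $L^{-2}\int(H_L-u)^2\to0$.

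Let $\phi(\lambda)$ be the mean tour length of a Poisson process of intensity $\lambda$ on $Q$. Differentiating the Poisson weights and rescaling gives $\phi'(\lambda)=u_{\sqrt\lambda}/\sqrt\lambda$, so $\phi(\lambda)/\sqrt\lambda\to2u$. On the other hand, $E[T_n]\sim\beta\sqrt n$ implies $\phi(\lambda)/\sqrt\lambda\to\beta$. $\square$

We now return to a fixed number of hidden points. For $x$ in a cell $R\in\mathscr G_k$, define

$$h_{m,k}(x;\omega)=E\left[D_xT((\omega\cap R)\cup\Pi)\right],$$

where $\Pi$ is a Poisson process of intensity $m$ on $R$. As in (3.3), $0\le h_{m,k}\le C\min\{m^{-1/2},k^{-1}\}$.

**Proposition 3.1.** *Fix $1\le\ell_0\le\ell_1$. For all large $m$, every integer $k$ with $\ell_0\le\sqrt m/k\le\ell_1$, every cell $R\in\mathscr G_k$ and every finite $\omega\subset Q$,*

$$\frac m{|R|}\int_R\left(g_m(x;\omega)-h_{m,k}(x;\omega)\right)^2dx\le2\eta(\ell_0).$$

*Proof.* The numbers of hidden points inside and outside $R$ are dependent. We remove this dependence by placing a point next to an existing one, a device similar to the coupling of Rhee (1991).

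Let $Z_1,Z_2,\dots$ be i.i.d. uniform on $Q\setminus R$, and let $\mathcal Z_j=\{Z_1,\dots,Z_j\}$. We claim that, uniformly in finite $\omega'\subset Q$, $x\in R$ and $j\ge m/2$,

$$E[D_xT(\omega'\cup\mathcal Z_{j+1})]-E[D_xT(\omega'\cup\mathcal Z_j)]=O(m^{-3/4}).\tag{3.7}$$

Divide each cell other than $R$ into $\lceil m^{1/4}\rceil^2$ congruent square tiles. There are at most $4m^{3/2}$ tiles, each of diameter $O(m^{-3/4})$. Let $W$ count the pairs among $Z_1,\dots,Z_{j+1}$ that share a tile. The indicators in this count are pairwise independent, so $Var(W)\le E[W]$. Also $E[W]\ge cm^{1/2}$.

Put $f=D_xT(\omega'\cup\mathcal Z_{j+1})$. After dilation by $\sqrt m$, the set $\mathcal Z_{j+1}$ satisfies (3.6), so $\|f\|_2=O(m^{-1/2})$ by (3.1). By the Cauchy–Schwarz inequality,

$$\left|\frac{E[fW]}{E[W]}-E[f]\right|\le\frac{\|f\|_2}{\sqrt{E[W]}}=O(m^{-3/4}).$$

By symmetry, $E[fW]/E[W]$ is the conditional mean of $f$ given that $Z_{j+1}$ shares a tile with $Z_1$. This event is independent of $(Z_1,\dots,Z_j)$. On it, (3.1) gives

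$$|f-D_xT(\omega'\cup\mathcal Z_j)|\le2|Z_{j+1}-Z_1|=O(m^{-3/4}).$$

This proves (3.7).

Let $\nu$ be the number of points of $\mathcal Y_m$ in $R$, so that $E[\nu]\le\ell_1^2$ and $P(\nu>m/2)=O(1/m)$. Given $\mathcal Y_m\cap R$, the other points have the law of $\mathcal Z_{m-\nu}$. By (3.7), we can replace them with an independent $\mathcal Z_m$ at an expected cost $O(m^{-3/4})$. The total variation distance between $\mathcal Y_m\cap R$ and $\Pi$ is at most $m|R|^2=O(1/m)$. Since insertion costs in $Q$ are bounded,

$$g_m(x;\omega)=E[D_xT(\omega\cup\mathcal Z_m\cup\Pi)]+O(m^{-3/4}),\qquad x\in R,$$

with $\mathcal Z_m$ independent of $\Pi$. Now dilate by $\sqrt m$ and apply Lemma 3.3, with inner set $\omega\cap R$ and $\xi=(\omega\setminus R)\cup\mathcal Z_m$. $\square$

## 4 Proofs of the Main Theorems

Fix $0<\delta<1/2$ and put $N=n-\lfloor\delta n\rfloor$. Let $U_n^\delta$, $V_n^\delta$ and $S_n^\delta$ denote the sums restricted to $i\le N$. Let $U_n'$, $V_n'$ and $S_n'$ denote the remaining sums, which correspond to $0\le m<\lfloor\delta n\rfloor$ in (3.4). By (3.3), $U_n^\delta$ and $V_n^\delta$ are at most $C/\delta$.

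### 4.1 The Early Points

**Lemma 4.1.** *There is a number $\sigma_\delta^2$ such that, for every $y>0$ and all large $n$,*

$$P\left(|U_n^\delta-\sigma_\delta^2|+|V_n^\delta-\sigma_\delta^2|>y\right)\le e^{-cn}.$$

*The limit $\sigma^2=\lim Var(T_n)$ exists, and $0\le\sigma^2-\sigma_\delta^2\le C\delta$.*

*Proof.* Fix a large $\ell$, put $k=\lfloor\sqrt n/\ell\rfloor$ and $h_i=h_{n-i,k}(\cdot\,;\mathcal X_{i-1})$, and let $\widetilde V=\sum_{i\le N}\mathrm{var}(h_i)$. For large $n$ and $i\le N$, the ratio $\sqrt{n-i}/k$ lies in $[\ell\sqrt{\delta/2},2\ell]$. Since

$$|\mathrm{var}(f)-\mathrm{var}(h)|\le\|f-h\|_2(\|f\|_2+\|h\|_2),$$

Proposition 3.1 gives, for every configuration,

$$|V_n^\delta-\widetilde V|\le C\delta^{-1}\eta\big(\ell\sqrt{\delta/2}\big)^{1/2}.\tag{4.1}$$

Moving one sample point changes each $h_i$ on at most two cells. It therefore changes $\int h_i$ by $O(n^{-3/2})$ and $\widetilde V$ by $O(1/n)$. The bounded differences inequality (McDiarmid, 1989) yields

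$$Var\Big(\int h_i\Big)=O(n^{-2}),\qquad P(|\widetilde V-E[\widetilde V]|>y)\le2e^{-cn}.\tag{4.2}$$

Next we show that $E[\widetilde V]$ converges. Rescale a cell to $Q$ and let $i/n\to t\in(0,1-\delta)$. The revealed points in the cell converge in total variation to a Poisson process of intensity $t\ell^2$. The Poisson process in the definition of $h_i$ converges in total variation to one of intensity $(1-t)\ell^2$. Rescaled insertion costs are bounded and $n/k^2\to\ell^2$. Hence $nE[\int h_i^2]$ and $\sqrt nE[\int h_i]$ converge, and by (4.2) so does $nE[\mathrm{var}(h_i)]$. Bounded convergence in $t$ shows that $E[\widetilde V]$ converges.

The right side of (4.1) is arbitrarily small for large $\ell$. So $E[V_n^\delta]$ has a limit $\sigma_\delta^2$, and (4.1) and (4.2) give the stated bound for $V_n^\delta$. The difference $U_n^\delta-V_n^\delta$ is a sum of martingale differences of size $O(1/n)$, so Azuma's inequality gives the bound for $U_n^\delta$.

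Finally, (3.2) and (3.3) give $E[d_i^2]\le C/n$ for $i>N$. Hence $0\le Var(T_n)-E[V_n^\delta]\le C\delta$. Since $\delta$ is arbitrary, the last assertion follows. $\square$

### 4.2 The Late Points

For $K\ge1$ define

$$f_K(x)=\min\{n\,\mathrm{dist}(x,\mathcal X_N)^2,\,K^2\},\qquad I_K=\int_Qf_K .$$

By (3.2), $E[I_K]\le16$. Moving one point changes $I_K$ by at most $2\pi K^4/n$. So, with an absolute constant $c$,

$$P(I_K>17)\le\exp(-cn/K^8).\tag{4.3}$$

Fix $\varepsilon>0$ and write $\kappa=\beta^2/4$. By Lemma 3.4 and Proposition 3.1, we can choose $\ell\ge2$ and then $m_0\ge\ell^2$ with the following property. For $m\ge m_0$, let $k(m)$ be the power of two with $\ell\le\sqrt m/k(m)<2\ell$. Then

$$\int_R\left(g_m(x;\omega)-\sqrt{\kappa/m}\right)^2dx\le\frac{\varepsilon^2\kappa|R|}m\quad\text{whenever }R\in\mathscr G_{k(m)}\text{ and }\omega\cap R=\emptyset.\tag{4.4}$$

Put $m_1=\lfloor n/\log^4n\rfloor$. For $m_0\le m\le m_1$, let $O_m$ be the union of the cells of $\mathscr G_{k(m)}$ that miss $\mathcal X_{n-m-1}$. For other $m$, let $O_m=\emptyset$. Write $\alpha_m=|O_m|$.

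The set $O_m$ is a union of cells of $\mathscr G_{k_n}$, and at most $m_1+1$ of these contain a sample point. So for large $n$,

$$\alpha_m\le A_n+5/\log^2n.\tag{4.5}$$

We first bound everything that does not come from the sets $O_m$. Define

$$\Delta_n=\sum_{0\le m<\lfloor\delta n\rfloor}\Big(G_m(X_{n-m})^2+\int_{Q\setminus O_m}G_m^2\Big).$$

**Lemma 4.2.** *For fixed $\delta$ and $\varepsilon$ and all large $n$, we have $\Delta_n\le C\log\log n$ for every configuration, and*

$$P(\Delta_n>C\delta)\le\exp\left(-cn/(\log\log n)^8\right).$$

*Proof.* Take $K=\log\log n$. Fix $x\in Q$ and sum $G_m(x)^2$ over those $m<\lfloor\delta n\rfloor$ for which $x\notin O_m$. By (3.3), the indices $m<m_0$ contribute at most $Cm_0$, and the indices $m>m_1$ contribute at most $CK$.

If there are other indices, let $m^*$ be the largest. The cell of $\mathscr G_{k(m^*)}$ containing $x$ holds a point of $\mathcal X_{n-m^*-1}$. That point belongs to $\mathcal X_{n-m-1}$ for every $m\le m^*$, so $G_m(x)^2\le32\ell^2/m^*$ for these $m$. They contribute at most $32\ell^2$.

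For large $n$ the whole sum is therefore at most $CK$, which is less than $4\delta K^2$. By (3.3) it is also at most $4\delta n\,\mathrm{dist}(x,\mathcal X_N)^2$. Thus

$$\sum_m\int_{Q\setminus O_m}G_m^2\le\min\{CK,\,4\delta I_K\}.\tag{4.6}$$

For the other part of $\Delta_n$, note that $G_m(X_{n-m})\le Cr_m$, where

$$r_m=\min\left\{\mathrm{dist}(X_{n-m},\mathcal X_{n-m-1}),\,(m+1)^{-1/2}\right\}.$$

Call $m$ *isolated* if $r_m>(m+1)^{-1/2}/\log n$. The other indices contribute at most $C/\log n$ to $\sum r_m^2$.

For isolated $m$, consider the disc of radius $r_m/3$ about $X_{n-m}$. If the discs of $m$ and $m'<m$ meet, then

$$r_{m'}\le|X_{n-m'}-X_{n-m}|\le(r_m+r_{m'})/3,$$

so $r_{m'}\le r_m/2$. Since $m'$ is isolated, also $r_{m'}>r_m/\log n$. Hence no point lies in more than $1+\log_2\log n\le CK$ of the discs. Comparing areas gives $\sum r_m^2\le CK$. With (4.6), this proves the first assertion.

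If $m$ is isolated and $r_m>2K/\sqrt n$, the part of its disc in $Q$ lies in $\{f_K=K^2\}$, a set of area at most $I_K/K^2$. These indices contribute at most $CI_K/K$. If $r_m\le2K/\sqrt n$, then $r_m^2\le4f_K(X_{n-m})/n$. Consequently

$$\sum_m r_m^2\le\frac C{\log n}+\frac{CI_K}K+\frac4n\sum_{i>N}f_K(X_i).$$

Given $\mathscr F_N$, the variables $f_K(X_i)$, $i>N$, are i.i.d. in $[0,K^2]$ with mean $I_K$. By Hoeffding's inequality, their sum exceeds $\delta n(I_K+1)$ with probability at most $\exp(-cn/K^4)$. Now use (4.3) and (4.6). $\square$

For a function $\psi$, write

$$\Gamma_\psi=\kappa\sum_{m=m_0}^{m_1}\frac{\psi(\alpha_m)}m .$$

**Lemma 4.3.** *In each of the three cases of Theorem 2.2, if $\alpha_m\le\bar a$ for all $m$, then*

$$\left|\sqrt{S_n'}-\sqrt{\Gamma_\psi}\right|\le2\varepsilon\sqrt{\Gamma_\psi}+3\sqrt{\Delta_n}.\tag{4.7}$$

*Without any restriction on the $\alpha_m$,*

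$$\sqrt{S_n'}\le\sqrt{\psi(\bar a)\Lambda_n}+2\varepsilon\sqrt{\Lambda_n}+3\sqrt{\Delta_n}.\tag{4.8}$$

*Proof.* By (4.4),

$$G_m=\sqrt{\kappa/m}\,\mathbf 1_{O_m}+e_m+G_m\mathbf 1_{Q\setminus O_m},$$

where $e_m$ is supported on $O_m$ and $\int e_m^2\le\varepsilon^2\kappa\alpha_m/m$. The first two terms are absent when $O_m=\emptyset$. By the Cauchy–Schwarz inequality, $(\int e_m)^2\le\varepsilon^2\kappa\alpha_m^2/m$.

Insert this decomposition in (3.4) and note that $\mathrm{var}(\mathbf 1_{O_m})=\alpha_m(1-\alpha_m)$. Minkowski's inequality gives

$$\left|\sqrt{V_n'}-\sqrt{\Gamma_{a(1-a)}}\right|\le\varepsilon\sqrt{\Gamma_a}+\sqrt{\Delta_n},\qquad\left|\sqrt{U_n'}-\sqrt{\Gamma_{a^2}}\right|\le\varepsilon\sqrt{\Gamma_{a^2}}+2\sqrt{\Delta_n}.$$

The second bound implies (4.7) for $U_n$. The first implies it for $V_n$, since $\Gamma_a\le2\Gamma_{a(1-a)}$ when all $\alpha_m\le1/2$. For $B_n^2$, combine the two bounds by the triangle inequality in $\mathbb R^2$ and use $\Gamma_{a(1-a)}+\Gamma_{a^2}=\Gamma_a$. The same bounds give (4.8), because $\Gamma_\psi\le\psi(\bar a)\Lambda_n$ and $\Gamma_a\le\Lambda_n$. $\square$

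### 4.3 Completion of the Proofs

*Proof of Theorem 2.2.* We may assume that $a_n\le a^*<\bar a$ and $y_n:=\psi(a_n)\Lambda_n\ge y_0>0$. In particular $a_n\ge c/\log n$, so $k_n^2=o(na_n)$. A union bound over sets of cells gives

$$P(A_n\ge a)\le2^{k_n^2}(1-a)^n=e^{o(na_n)}(1-a)^n,\qquad0<a<1.\tag{4.9}$$

Fix $\theta>1$ with $\theta^4a^*<\bar a$. In each case $\psi$ is increasing on $[0,\bar a]$, and there is $q>1$ with $\psi(\theta a)\ge q\psi(a)$ for $0<a\le a^*$. Choose $\varepsilon\in(0,1/5)$ so small that

$$\left((1+2\varepsilon)q^{-1/2}+3\varepsilon\right)^2+\varepsilon^2<1<\left((1-2\varepsilon)q^{1/2}-3\varepsilon\right)^2-\varepsilon^2.\tag{4.10}$$

Then choose $\delta$ to be a sufficiently small multiple of $\varepsilon^2y_0$, and consider the event

$$\mathcal E_n=\left\{|S_n^\delta-s|+\Delta_n>\varepsilon^2y_n\right\}.$$

Let $n$ be large. If $y_n\ge(\log\log n)^2$, this event is empty by the deterministic bounds on $S_n^\delta$ and $\Delta_n$. Otherwise, $\psi(a_n)\ge a_n^2$ gives $a_n\le C\log\log n/\sqrt{\log n}$, while Lemmas 4.1 and 4.2 give $P(\mathcal E_n)\le\exp(-cn/(\log\log n)^8)$. So for every fixed $p$,

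$$P(\mathcal E_n)\le e^{-pna_n}\qquad\text{for all large }n.\tag{4.11}$$

*Upper bound.* Suppose $A_n<a_n/\theta^2$. By (4.5), all $\alpha_m$ are at most $a_n/\theta$, so $\Gamma_\psi\le y_n/q$. Off $\mathcal E_n$, (4.7) and (4.10) then give $S_n<s+y_n$. Thus

$$P\left(S_n\ge s+y_n,\ A_n<a_n/\theta^2\right)\le P(\mathcal E_n).\tag{4.12}$$

By (4.9) and (4.11),

$$P(S_n\ge s+y_n)\le e^{o(na_n)}(1-a_n/\theta^2)^n.$$

*Lower bound.* Let $\mathcal H_n$ be the event that no sample point falls in $[0,\theta\sqrt{a_n})^2$. It has probability $(1-\theta^2a_n)^n$. By (4.9) and (4.11), both $\{A_n\ge\theta^3a_n\}$ and $\mathcal E_n$ have probability $o(P(\mathcal H_n))$.

Work on $\mathcal H_n$ with these two events removed. By (4.5), all $\alpha_m$ are at most $\theta^4a_n<\bar a$. For $\log^2n\le m\le m_1$ and large $n$,

$$\alpha_m\ge\left(\theta\sqrt{a_n}-2\ell/\sqrt m\right)^2\ge\theta a_n .$$

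The sum of $1/m$ over this range is asymptotic to $\log n$, so $\Gamma_\psi\ge(q-o(1))y_n$. By (4.7) and (4.10), $S_n\ge s+y_n$. Hence

$$P(S_n\ge s+y_n)\ge(1-o(1))(1-\theta^2a_n)^n.$$

As $\theta\downarrow1$, the ratios $\log(1-\theta^{\pm2}a)/\log(1-a)$ tend to one uniformly on $(0,a^*]$. This proves (2.2).

We now know that $P(S_n\ge s+y_n)=e^{o(na_n)}(1-a_n)^n$. Both the probability in (4.12) and $P(A_n\ge\theta a_n)$ are negligible in comparison, which proves the conditional statement.

The lower bound in (2.3) follows from (2.2) with constant $a_n$ close to $\bar a$. The upper bound follows from (4.8), since $S_n^\delta\le C/\delta$, $\Delta_n\le C\log\log n$, and $\varepsilon$ is arbitrary. $\square$

*Proof of Theorem 2.1.* Choose $\delta$ with $\sigma_\delta^2>\sigma^2-y/2$. Since $U_n\ge U_n^\delta$ and $V_n\ge V_n^\delta$, Lemma 4.1 gives (2.1). The upper tail probabilities in Remark 2.1 are also summable, so the Borel–Cantelli lemma gives almost sure convergence. $\square$

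## 5 Application to the Self-Normalized Tour Length

Shao (1997) shows that self-normalized sums of i.i.d. centered variables with finite positive variance have the Gaussian tail exponent for $1\ll x\ll\sqrt n$. The planar tour length has the same property.

**Theorem 5.1.** *Let $\widehat S_n$ be a convex combination of $U_n$, $V_n$ and $Var(T_n)$ with fixed weights, and let $\Phi$ be the standard normal distribution function. For each real $x$,*

$$P\left(T_n-E[T_n]\le x\widehat S_n^{1/2}\right)\to\Phi(x).$$

*If $x_n\to\infty$ and $x_n=o(\sqrt n)$, then for either sign,*

$$\log P\left(\pm(T_n-E[T_n])\ge x_n\widehat S_n^{1/2}\right)\sim-x_n^2/2.\tag{5.1}$$

*Proof.* Put $M=T_n-E[T_n]$. By (3.2) and (3.3), $\sum_iE[d_i^4]\le C/n$. The first assertion follows from Theorem 2.1 and the martingale CLT (Corollary 3.1 in Hall and Heyde, 1980).

We prove (5.1) for the plus sign; for the other, replace $d_i$ by $-d_i$. Write $x=x_n$ and fix a small $\zeta>0$. Freedman (1975) proves that a sum $M'$ of martingale differences bounded by $b$, with predictable variation $V'$, satisfies

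$$P(M'\ge u,\ V'\le v)\le\min\left\{\exp\left(-\frac{u^2}{2(v+bu)}\right),\ \left(\frac{ev}{bu}\right)^{u/b}\right\}.\tag{5.2}$$

*Upper bound.* Let $m_2=\lceil\zeta^2x^2\rceil=o(n)$. Split $M=M_1+M_2+M_3$ according to the ranges $i\le N$, $N<i\le n-m_2$ and $i>n-m_2$. By (3.3), $|M_3|\le C\zeta x$.

The increments of $M_2$ are bounded by $C/(\zeta x)$. Put $K=\log(n/m_2)$, which tends to infinity. For large $n$, the predictable variation of $M_2$ is at most

$$\int_Q\min\{4\delta n\,\mathrm{dist}(z,\mathcal X_N)^2,\,CK\}\,dz\le4\delta I_K .$$

Also $n/(K^8x^2)\to\infty$. If $\delta$ is small enough in terms of $\zeta$, then (4.3) and the second bound in (5.2) give $P(M_2\ge\zeta x)\le e^{-x^2}$ for large $n$.

The increments of $M_1$ are $O(n^{-1/2})$. Outside an event of probability $e^{-cn}$, we have $V_n^\delta\le\sigma^2+\zeta$ and $\widehat S_n^{1/2}\ge\sigma-\zeta$. The first bound in (5.2) gives

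$$\limsup x^{-2}\log P\left(M\ge x\widehat S_n^{1/2}\right)\le-\frac{(\sigma-C\zeta)^2}{2(\sigma^2+\zeta)}.$$

Now let $\zeta\to0$.

*Lower bound.* Put $\lambda=(1+\zeta)x/\sigma$. For fixed $\delta$, $\lambda d_i\to0$ uniformly over $i\le N$ and all configurations. So for large $n$,

$$d\widetilde P=\prod_{i\le N}(1+\lambda d_i)\,dP$$

defines a probability measure. Its relative entropy with respect to $P$ is

$$\mathcal K=\left(\tfrac12+o(1)\right)\lambda^2\widetilde E[V_n^\delta]=o(n).$$

For every event $\mathcal A$, the entropy inequality states that

$$\widetilde P(\mathcal A)\log(1/P(\mathcal A))\le\mathcal K+\log2.\tag{5.3}$$

By Lemma 4.1 and (5.3), $U_n^\delta$ and $V_n^\delta$ converge to $\sigma_\delta^2$ in $\widetilde P$-probability. They are bounded, so $\mathcal K\le(\frac12+o(1))(1+\zeta)^2x^2$.

Under $\widetilde P$, the variable $M_1-\lambda V_n^\delta$ is a sum of martingale differences with total variance $O(1)$. The first $N$ points have conditional densities at least $1/2$, so $\widetilde E[\mathrm{dist}(z,\mathcal X_N)^2]\le C/n$ for $z\in Q$. The later points remain independent and uniform. Hence, by (3.3),

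$$\widetilde E[(M-M_1)^2]=\widetilde E[U_n']=\widetilde E[V_n']\le C\delta .$$

It follows that $M/x\to(1+\zeta)\sigma_\delta^2/\sigma$ in $\widetilde P$-probability, and that

$$\widetilde P\left(\widehat S_n\le\sigma^2+2\sqrt\delta\right)\ge1-C\sqrt\delta-o(1).$$

For small $\delta$, the event $\{M\ge x\widehat S_n^{1/2}\}$ therefore has $\widetilde P$-probability at least $1-C\sqrt\delta-o(1)$. By (5.3),

$$\liminf x^{-2}\log P\left(M\ge x\widehat S_n^{1/2}\right)\ge-\frac{(1+\zeta)^2}{2(1-C\sqrt\delta)}.$$

Let $\delta\to0$ and then $\zeta\to0$. $\square$

**Remark 5.1.** *With equal weights, the denominator in (1.1) is $(9\widehat S_n/2)^{1/2}$. So for $t\to\infty$ and $t=o(\sqrt n)$, the probability in (1.1) equals $\exp\{-(9/4+o(1))t^2\}$. The bound (1.1) has exponent $1/2$ in place of $9/4$, but holds for all $n$ and $t$.*

**Remark 5.2.** *For $\widehat S_n=Var(T_n)$, the first assertion of Theorem 5.1 is the uniform case of the CLT of Su (2026). When $V_n$ has positive weight and $x_n^2\gg n/\log n$, one cannot obtain (5.1) simply by replacing $\widehat S_n$ with $\sigma^2$. By Remark 2.1, a fixed upward deviation of the normalizer is then much more likely than the event in (5.1).*
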